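# The Price of Zero Delay in Prediction-Powered Communication with Distortion Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression schemes based on online conformal prediction operate with zero delay and meet a distortion target on every sequence, but they offer no guarantee on the bit rate. In this paper, we determine how much rate these requirements can cost relative to Shannon's rate-distortion function $R(D)$. We consider stationary ergodic sources on $N$ letters and prefix-free variable-length codes over an error-free link.

For outage distortion, we find the exact price. At distortion $\kappa D$ with $\kappa>1$, a rate of $\kappa\ln\frac{\kappa}{\kappa-1}\,(R(D)+1)+3$ bits suffices, and no smaller factor is valid for all alphabets, sources and targets.

For metric distortion, the price is a staircase. At distortion $(2k-1)D$, a rate of $2\Phi+\log(\Phi+1)+10$ bits suffices, where $\Phi=R(D)^{k/(k+1)}(\log N)^{1/(k+1)}$. The case $k=1$ holds for every bounded distortion measure. Conversely, some metrics and sources require a constant fraction of $\Phi$ at any distortion factor below $2k+1$, provided that $\Phi$ exceeds a multiple of $\log\log N$. Both constants depend only on the relative gap to $2k+1$.

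The converses hold for any prescribed finite delay. The upper bounds come from randomized schemes that use any strictly positive black-box predictor and also have expected-rate guarantees on individual sequences. These schemes are not computationally efficient.

## I. Introduction

### A. Context and Motivation

Real-time links increasingly connect devices that share a learned predictor of their data. Zecchin, Ganesan, Durisi, Popovski and Simeone [1] showed how such a predictor can drive a lossy code that has zero delay and meets a distortion target on every source sequence. They treat outage distortion and general bounded distortion, and in both cases they tune the encoder by online conformal prediction [2].

The design problem in [1] is to minimize the bit rate under this guarantee. The theorems of [1] establish the guarantee, while the rate is assessed experimentally against encoders that see the whole sequence. Those experiments also reveal the main difficulty. The predictor is fed with past reconstructions, so discarding a symbol can make later symbols more expensive. An offline encoder knows which details will matter later, and a zero-delay encoder does not.

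This raises a basic question. If unlimited delay permits rate $R$ at distortion $D$, what can be promised with no delay and a per-sequence guarantee, whatever the memory of the source? We answer it for both classes of distortion measures in [1].

### B. Related Work

The cost of causality is well understood for memoryless sources [3]. For scalar sources under squared error, additive bounds follow from dithered quantization [4] and from Gaussian analysis [5]. For Markov sources, the structure of optimal zero-delay codes is known [6], and a finite delay can match joint coding in a suitable distortion region [7]. For general sources, the zero-delay rate is within a logarithmic term of a directed-information minimum [8]. That minimum is itself taken over causal kernels, so it does not provide a comparison with $R(D)$.

For individual sequences, zero-delay codes can compete with scalar quantizers and with classes of limited-delay codes [9], [10]. Our benchmark is an encoder with unlimited delay.

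Several of our tools come from other areas:

- The outage scheme adapts the water-filling rule of Wang and Wong for matroid online vertex cover [11], with a specialist-style weight update [12] in place of submodularity. Its converse is modeled on ski rental, where $e/(e-1)$ is the optimal randomized ratio [13].
- The general scheme uses the strong functional representation lemma [14] at every step, as does [8].
- Lemma 3 is an information-theoretic analogue of the growth arguments behind distance oracles [15] and $\ell_\infty$ nearest-neighbor search [16].
- The slope update is that of [1], [2], and we analyze it by the drift method [17].

### C. Contributions

We call the ratio $\kappa$ between the zero-delay distortion and the offline distortion the *stretch*. Our main contributions, all for finite alphabets and error-free links, are as follows.

- For stationary ergodic sources, the per-sequence guarantee costs no rate, up to an arbitrarily small change in the target (Proposition 1).
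- For outage distortion and these sources, the optimal worst-case rate factor at stretch $\kappa>1$ is $\kappa\ln\frac{\kappa}{\kappa-1}$, up to an additive term that depends only on $\kappa$ (Theorem 2).
- For metric distortion and stretch in $[2k-1,2k+1)$, the worst-case rate has order $R^{k/(k+1)}(\log N)^{1/(k+1)}$, once this exceeds a stretch-dependent multiple of $\log\log N$ (Theorems 4 and 5). Consequently, the best factor that holds simultaneously for rate and distortion over all metrics is $\Theta(\log\log N/\log\log\log N)$ (Corollary 1).
- On individual sequences, two randomized schemes bound their expected rate by that of any offline reconstruction under the same predictor, with a penalty for bursts in its distortion (Theorems 1 and 3). The general scheme meets the distortion guarantee for every realization, and the outage scheme meets it in expectation.

Section II introduces the model, and Section III presents the components shared by both schemes. Sections IV and V treat outage and general distortion, respectively. Section VI concludes the paper.

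## II. System Model

The source takes values in an alphabet $\mathcal X$ of size $N\ge4$, and the distortion measure $d:\mathcal X^2\to[0,1]$ satisfies $d(x,x)=0$. We write $\log$ for the base-2 logarithm and set $L=\lceil\log N\rceil$. Sending a symbol *verbatim* takes $L$ bits.

At time $t$, the encoder maps $X^t$ to a message $M_t$ of $b_t$ bits. The two parties may share randomness that is independent of the source. Given this randomness and the past messages, the possible values of $M_t$ form a prefix-free set. A code has *delay* $\Delta$ if its output $\hat X_t$ is determined by $M^{t+\Delta}$ and the shared randomness. Its rate is $R_T=\frac1T\sum_{t\le T}b_t$.

Following [1], a code *guarantees distortion* $D$ if, for some constant $C$, all horizons $T$ and all source sequences,
$$
\frac1T\sum_{t=1}^T d(X_t,\hat X_t)\le D+\frac CT. \tag{1}
$$

For a stationary ergodic source, we compare three functions.

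- $R(D)=\lim_T\frac1T\min I(X^T;Y^T)$ is Shannon's function. The minimum is over $Y^T$ with expected average distortion at most $D$.
- $R_\Delta(D)$ is the infimum of $\liminf_T\mathbb E R_T$ over delay-$\Delta$ codes, possibly randomized, whose expected average distortion has limit superior at most $D$.
- $R_{\rm zd}(D)$ is the infimum of $\limsup_T\mathbb E R_T$ over deterministic zero-delay codes that satisfy (1).

Clearly $R_\Delta(D)\le R_{\rm zd}(D)$. Our upper bounds apply to $R_{\rm zd}$ and our lower bounds to $R_\Delta$.

**Proposition 1.** *Let the source be stationary and ergodic. Suppose that, over some finite horizon, a randomized zero-delay code has expected rate at most $r$ and expected average distortion at most $D$. Then $R_{\rm zd}(D')\le r$ for every $D'>D$.*

*Proof.* See Appendix A.

For individual sequences, both parties hold strictly positive predictors $\hat p_t(\cdot\mid y^{t-1})$, and we let $Q(y^T)=\prod_t\hat p_t(y_t\mid y^{t-1})$. The benchmark is any reconstruction $y^T$, which may be chosen after seeing all of $x^T$. Its rate and its *burstiness* at level $D$ are
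$$
r(y^T)=-\frac1T\log Q(y^T),\qquad
B=\max_{I}\sum_{t\in I}\big(d(x_t,y_t)-D\big),
$$
where $I$ ranges over the subintervals of $\{1,\dots,T\}$, including the empty one. For example, if $y^T$ has average distortion at most $D$ on each consecutive block of length $m$, then $B\le2m$. The schemes do not know $y^T$ or $B$.

## III. Shared Beliefs and Conformal Slope Control

### A. Shared Beliefs

The schemes of [1] condition the predictor on the single past reconstruction. We instead keep a distribution $w_t$ over all candidate reconstructions $y^t$, starting from $w_0=1$. Before time $t$, both parties compute
$$
\mu_t(y)=\sum_{y^{t-1}}w_{t-1}(y^{t-1})\,\hat p_t(y\mid y^{t-1}).
$$
The message then determines a strictly positive distribution $\nu_t$ on $\mathcal X$, and both parties set
$$
w_t(y^t)=w_{t-1}(y^{t-1})\,\hat p_t(y_t\mid y^{t-1})\,\frac{\nu_t(y_t)}{\mu_t(y_t)}. \tag{2}
$$

**Lemma 1.** *For every $y^T$, the gains $g_t=\log\big(\nu_t(y_t)/\mu_t(y_t)\big)$ satisfy $\sum_{t\le T}g_t\le T\,r(y^T)$.*

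*Proof.* The weights (2) sum to $\sum_y\nu_t(y)=1$. Hence $1\ge w_T(y^T)=Q(y^T)\,2^{\sum_t g_t}$. ∎

Thus the decoder cannot learn more about a benchmark than the benchmark costs. Both schemes charge their bits to this budget.

### B. Conformal Slope Control

Fix a level $D\ge0$, a stretch $\kappa\ge1$ and parameters $\epsilon,\eta>0$ such that $D^*=\kappa D+\epsilon\le1$. Given distortion values $e_t\in[0,1]$, the slope $s_t$ evolves as
$$
\lambda_1=0,\qquad \lambda_{t+1}=\max\{0,\lambda_t+e_t-D^*\},\qquad s_t=\eta\lfloor\lambda_t\rfloor. \tag{3}
$$
Whenever $s_t\ge L/\epsilon$, both schemes send $x_t$ verbatim and set $e_t=0$ and $\nu_t=\mu_t$.

**Lemma 2.** *Let $C=L/(\epsilon\eta)+2$. Then $\sum_{t\le T}e_t\le D^*T+C$. Moreover, for every benchmark with burstiness $B$ and distortions $\delta_t=d(x_t,y_t)$,*
$$
\sum_{t=1}^T s_t(\kappa\delta_t-e_t+\epsilon)\le\eta(2+\kappa B)\,T. \tag{4}
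$$

*Proof.* See Appendix B.

## IV. Outage Distortion

In this section $d(x,y)=\mathbb 1\{x\ne y\}$ and $\kappa>1$. We define
$$
\Lambda(\kappa)=\kappa\ln\frac{\kappa}{\kappa-1}.
$$

### A. Multilevel Conformal Sparse Compression

The encoder simulates a family of sparse codes indexed by a level $u\in(0,1]$. Each level has its own belief $\mu_t^u$, which reflects only the symbols sent at that level. One level, drawn uniformly at the start and known to both parties, is actually transmitted.

At a non-verbatim step, let $l_t(u)=-\log\mu_t^u(x_t)$, which is piecewise constant in $u$. The encoder computes
$$
\Psi_t(a)=\int_0^a l_t(u)\,du+s_t(1-a),\qquad
a_t=\max\{a\in[0,1]:\Psi_t(a)\le\kappa s_t\}. \tag{5}
$$
The maximum exists because $\Psi_t$ is continuous and $\Psi_t(0)=s_t$.

- Levels $u\le a_t$ send $x_t$ with a Shannon code for $\mu_t^u$. They set $\nu_t^u(y)=\frac12\mu_t^u(y)+\frac12\mathbb 1\{y=x_t\}$.
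- Levels $u>a_t$ declare an outage, output any agreed symbol, and set $\nu_t^u=\mu_t^u$.

The slope is updated with $e_t=1-a_t$. A two-bit header distinguishes coded, outage and verbatim steps.

### B. Theoretical Guarantees

**Theorem 1.** *For every strictly positive predictor, every $T$ and every $x^T$, the expected outage rate of this scheme is at most $\kappa D+\epsilon+C/T$. For every benchmark $y^T$ with burstiness $B$ at level $D$,*
$$
\mathbb E R_T\le\Lambda(\kappa)\big(r(y^T)+1\big)+3+\eta(2+\kappa B).
$$
*Both expectations are over the level $u$.*

*Proof.* See Appendix C.

**Theorem 2.** *Fix $\kappa>1$.*

*(a) For every $N$, every stationary ergodic source and every $D>0$,*
$$
R_{\rm zd}(\kappa D)\le\Lambda(\kappa)\big(R(D)+1\big)+3.
$$

*(b) For every $0\le c<\Lambda(\kappa)$, every $c'$ and every $\Delta\ge0$, there are an alphabet, a stationary ergodic first-order Markov source and a level $D>0$ such that $R_\Delta(\kappa D)>c\,R(D)+c'$.*

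*Proof.* See Appendices E and F.

Theorem 2 identifies the whole worst-case tradeoff between the two factors. Doubling the outage budget leaves a rate factor of $2\ln2\approx1.39$, and the two factors coincide at $e/(e-1)\approx1.58$. The extremal source simply holds a uniformly drawn symbol for a geometric time.

## V. General Distortion Measures

Fix an integer $k\ge1$. We work under the following condition.

**Assumption 1.** Either $k=1$, $d$ is arbitrary and $\kappa=1$; or $d=\rho^p$ for a pseudometric $\rho$ and some $p\ge1$, and $\kappa=(2k-1)^p$.

The cosine distortion used in [1] is of the second type, with $p=2$. For $0\le R\le\log N$, define
$$
\Phi_k(R)=R^{k/(k+1)}(\log N)^{1/(k+1)}.
$$

### A. Ladder-Based Conformal Compression

A message is worth sending if it is short, or if a fixed fraction of it is informative about the benchmark. The next lemma shows that such a message always exists within stretch $\kappa$.

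**Lemma 3.** *Under Assumption 1, for every pair $(X,Y)$ on $\mathcal X^2$ and every $A\ge1$, there is an $\mathcal X$-valued $Z$ such that $Y-X-Z$ is a Markov chain and*
$$
\mathbb E d(X,Z)\le\kappa\,\mathbb E d(X,Y),\qquad I(X;Z)\le A\,I(Y;Z)+A^{-k}\log N.
$$

*Proof.* We build a ladder $Z_0,\dots,Z_k$, with each $Z_j$ conditionally independent of $Y$ given $X$. Let $Z_0=X$, and draw $Z_1$ from $P_{Y|X}(\cdot|X)$. For $j\ge1$, draw a fresh $Y'$ from $P_{Y|X}(\cdot|X)$ and then draw $Z_{j+1}$ from $P_{Z_j|Y}(\cdot|Y')$.

Let $i_j=I(X;Z_j)$. Then $i_1=I(Y;Z_0)$, and data processing gives $i_{j+1}\le I(Y';Z_{j+1})=I(Y;Z_j)$ for $j\ge1$.

The distortion is zero for $Z_0$ and equals $\mathbb E d(X,Y)$ for $Z_1$. If $k\ge2$, let $\delta=\|\rho(X,Y)\|_p$. The triangle and Minkowski inequalities give
$$
\|\rho(X,Z_{j+1})\|_p\le\delta+\|\rho(Y,Z_j)\|_p\le2\delta+\|\rho(X,Z_j)\|_p.
$$
Hence every $Z_j$ with $j\le k$ meets the distortion bound.

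If $i_j\le A\,i_{j+1}$ for some $j<k$, take $Z=Z_j$. Otherwise $i_k\le A^{-k}i_0\le A^{-k}\log N$, and we take $Z=Z_k$. ∎

We now remove the need to know the law of $(X,Y)$. A *rule* consists of a quantizer $f:\mathcal X\to\mathcal X$, a prefix-free code on its range with lengths $b(z)$, and a strictly positive distribution $\nu(\cdot|z)$ for each $z$ in that range. Fix $A\ge1$ and $\alpha\in(0,\frac12]$, and let
$$
c_0=(1+\alpha)A^{-k}\log N+\log\frac1\alpha+6.
$$

**Lemma 4.** *Under Assumption 1, for every strictly positive distribution $\mu$ and every $s\ge0$, there is a finitely supported random rule such that, for all $x,y\in\mathcal X$,*
$$
\mathbb E\Big[b(f(x))+s\,d(x,f(x))-(1+\alpha)A\log\frac{\nu(y|f(x))}{\mu(y)}\Big]\le\kappa s\,d(x,y)+c_0. \tag{6}
$$

*Proof.* See Appendix D.

The scheme is as follows. A two-bit header conveys $\lfloor\lambda_t\rfloor-\lfloor\lambda_{t-1}\rfloor\in\{-1,0,1\}$, with $\lambda_0=0$, so the decoder knows $s_t$. At a non-verbatim step, both parties use fresh shared randomness to draw the rule of Lemma 4 for $(\mu_t,s_t)$. The encoder sends $\hat x_t=f(x_t)$, and both set $\nu_t=\nu(\cdot|\hat x_t)$. The slope is updated with $e_t=d(x_t,\hat x_t)$.

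### B. Theoretical Guarantees

**Theorem 3.** *Under Assumption 1, for every strictly positive predictor, this scheme guarantees distortion $\kappa D+\epsilon$ in the sense of (1), for every realization of the shared randomness. For every $T$, every $x^T$ and every benchmark $y^T$ with burstiness $B$ at level $D$,*
$$
\mathbb E R_T\le(1+\alpha)\big(A\,r(y^T)+A^{-k}\log N\big)+\log\frac1\alpha+8+\eta(2+\kappa B).
$$

*Proof.* The distortion claim is the first part of Lemma 2. For the rate, we have
$$
\mathbb E b_t\le2+c_0+\mathbb E\big[(1+\alpha)A\,g_t+s_t(\kappa\delta_t-e_t+\epsilon)\big].
$$
Conditionally on the past, this follows from (6) at a non-verbatim step, and from $L\le s_t\epsilon$ and $g_t=e_t=0$ at a verbatim step. Summing over $t$ and applying Lemma 1 and (4) completes the proof. ∎

**Theorem 4.** *Under Assumption 1, for every stationary ergodic source and every $D>0$,*
$$
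R_{\rm zd}(\kappa D)\le2\Phi+\log(\Phi+1)+10,\qquad \Phi=\Phi_k(R(D)).
$$

*Proof.* See Appendix E.

For $k=1$, there is no loss in distortion. For every bounded distortion measure, the zero-delay rate is then at most twice the geometric mean of $R(D)$ and $\log N$, plus lower-order terms.

### C. Worst-Case Optimality

The next theorem shows that neither the exponents nor the positions of the steps can be improved.

**Theorem 5.** *Let $k\ge1$, $\Delta\ge0$, $\xi\in(0,1)$ and $0<R\le\log N$ satisfy $\Phi_k(R)\ge(160/\xi)\log\log N$. There are a metric $\rho$ on $\mathcal X$, with values in $\{0,\dots,2k+1\}$, and a stationary ergodic source with the following properties.*

*(a) For every $p\ge1$, with $d=(\rho/(2k+1))^p$ and $D=(2k+1)^{-p}$,*
$$
R(D)\le R\qquad\text{and}\qquad R_\Delta\big((1-\xi)(2k+1)^pD\big)\ge\frac{\xi}{480}\,\Phi_k(R).
$$

*(b) With $d=\mathbb 1\{\rho>1\}$, we have $R(0)\le R$ and $R_\Delta(1-\xi)\ge\xi\,\Phi_k(R)/480$.*

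*Proof.* See Appendix G.

For metrics, the worst-case rate therefore has order $R^{1/2}(\log N)^{1/2}$ at stretch in $[1,3)$, order $R^{2/3}(\log N)^{1/3}$ at stretch in $[3,5)$, and so on, within the stated range of $R$. Part (b) with $k=1$ shows that, for arbitrary distortion measures, no stretch improves on the square-root law.

**Corollary 1.** *Let $\kappa_N$ be the infimum of all $\kappa\ge1$ such that $R_{\rm zd}(\kappa D)\le\kappa(R(D)+1)$ for every metric distortion on $N$ letters, every stationary ergodic source and every $D>0$. Then, as $N\to\infty$,*
$$
\kappa_N=\Theta\Big(\frac{\log\log N}{\log\log\log N}\Big).
$$

*Proof.* Take $k=\lceil2\log\log N/\log\log\log N\rceil$. For large $N$ we have $(\log N)^{1/(k+1)}\le k$, so $\Phi_k(R)\le k(R+1)$. Theorem 4 then gives $\kappa_N\le14k$.

Conversely, suppose that $\kappa$ has the stated property. Apply Theorem 5(a) with $k=\lceil\kappa\rceil$, $p=1$, $\xi=\frac12$ and $R=\sqrt{\log N}$. For large $N$, this gives $\Phi_k(R)/960\le2\kappa R$, that is, $(\log N)^{1/(2k+2)}\le1920\kappa$. Hence $(2\kappa+4)\log(1920\kappa)\ge\log\log N$. ∎

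## VI. Conclusion

We have characterized the worst-case rate of zero-delay compression with per-sequence distortion guarantees, relative to Shannon's limit. For outage distortion, the optimal factor is explicit and independent of the alphabet. For general metrics, a dependence on the alphabet is unavoidable, and it improves only at odd values of the stretch.

The results have three limitations. The belief (2) ranges over all past reconstructions, so the schemes are not efficient. The additive constants matter at rates of a few bits per symbol. Finally, the erasure channels studied in [1] are not covered.

## Appendix

### A. Proof of Proposition 1

Fix $\epsilon>0$. The expected rate and distortion of the given code form a convex combination of those of finitely many deterministic codes. Concatenate these codes in rational proportions. By stationarity, we obtain a deterministic zero-delay code on blocks of some length $m\ge1/\epsilon$, with expected rate at most $r+\epsilon$ and expected distortion at most $D+\epsilon$. Let $f$ be its average distortion on one block.

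We use the phase-cycling device of [18]. A *segment* consists of $K$ blocks followed by one verbatim symbol. A *frame* consists of $m$ segments and has length $T_0=m(Km+1)$.

Let $\mathsf T$ be the shift. By the ergodic theorem for $\mathsf T^m$, the average of $f$ over $K$ consecutive blocks converges in $L^1$ to a $\mathsf T^m$-invariant function $f^*$ with mean $\mathbb Ef$. Segment $j\in\{0,\dots,m-1\}$ starts at an offset congruent to $j$ modulo $m$, so its average is close in $L^1$ to $f^*\circ\mathsf T^j$. The function $\frac1m\sum_jf^*\circ\mathsf T^j$ is $\mathsf T$-invariant and hence equals $\mathbb Ef$ almost surely. Therefore, the probability that a frame has total distortion above $(D+2\epsilon)T_0$ vanishes as $K\to\infty$.

Now add one flag bit at the start of each block. Once the distortion accumulated in a frame exceeds $(D+2\epsilon)T_0$, the encoder raises the flag and sends the rest of the frame verbatim. For large $K$ and every sequence, each frame has distortion at most $(D+2\epsilon)T_0+m\le(D+3\epsilon)T_0$. Thus (1) holds with target $D+3\epsilon$ and $C=T_0$. The expected rate is at most $r+2\epsilon+o(1)$ as $K\to\infty$. Letting $\epsilon\to0$ proves the claim. ∎

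### B. Proof of Lemma 2

If $\lambda_t\ge L/(\epsilon\eta)+1$, then $s_t\ge L/\epsilon$, so $e_t=0$ and $\lambda_{t+1}\le\lambda_t$. In all cases $|\lambda_{t+1}-\lambda_t|\le1$. Hence $\lambda_t\le C$ for all $t$. Summing $e_t-D^*\le\lambda_{t+1}-\lambda_t$ proves the first claim.

Next, $\lambda_{t+1}^2\le\lambda_t^2+2\lambda_t(e_t-D^*)+1$, so $\sum_t\lambda_t(D^*-e_t)\le T/2$. Since $|s_t-\eta\lambda_t|\le\eta$,
$$
\sum_ts_t(D^*-e_t)\le\tfrac32\eta T. \tag{7}
$$

Let $\beta_1=0$ and $\beta_{t+1}=\max\{0,\beta_t+\delta_t-D\}$. Then $0\le\beta_t\le B$ and $\delta_t-D\le\beta_{t+1}-\beta_t$. Using $s_1=0$, $s_t\ge0$ and $|s_t-s_{t-1}|\le\eta$, summation by parts gives
$$
\sum_ts_t(\delta_t-D)\le\sum_{t=2}^T(s_t-s_{t-1})(B-\beta_t)-s_T(B-\beta_{T+1})\le\eta BT. \tag{8}
$$
Adding (7) to $\kappa$ times (8) yields (4). ∎

### C. Proof of Theorem 1

The sequences $s_t$, $a_t$ and $e_t$ do not depend on the drawn level. The error probability at time $t$ is at most $e_t$, so the distortion claim follows from Lemma 2.

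Fix $y^T$, and let $g_t^u$ be its gain at level $u$. The update rule gives $g_t^u+1\ge0$ in all cases. If level $u$ sends a coded symbol and $y_t=x_t$, it gives $g_t^u+1\ge l_t(u)$. Define
$$
\varphi(u)=\frac{\kappa}{\kappa-1+u},\qquad \bar g_t=\int_0^1\varphi(u)\,(g_t^u+1)\,du\ge0.
$$
The function $\varphi$ is decreasing, with $\varphi(1)=1$ and $\int_0^1\varphi=\Lambda(\kappa)$. Applying Lemma 1 at each level gives
$$
\sum_t\bar g_t\le\Lambda(\kappa)\,T\big(r(y^T)+1\big). \tag{9}
$$

We claim that, at every non-verbatim step,
$$
\Psi_t(a_t)\le\bar g_t+\kappa s_t\delta_t. \tag{10}
$$
There are three cases.

- If $\delta_t=1$, then (10) follows from (5).
- If $\delta_t=0$ and $a_t=1$, then $\Psi_t(1)=\int_0^1l_t\le\int_0^1\varphi\,l_t\le\bar g_t$.
- If $\delta_t=0$ and $a_t<1$, continuity gives $\Psi_t(a_t)=\kappa s_t$, that is, $\int_0^{a_t}l_t=s_t(\kappa-1+a_t)$. Therefore
$$
\Psi_t(a_t)=\varphi(a_t)\int_0^{a_t}l_t\le\int_0^{a_t}\varphi\,l_t\le\bar g_t.
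$$

The header and the rounding of code lengths cost at most three bits, so $\mathbb Eb_t\le3+\Psi_t(a_t)-s_te_t$. By (10),
$$
\mathbb Eb_t\le3+\bar g_t+s_t(\kappa\delta_t-e_t+\epsilon).
$$
This also holds at verbatim steps, where $b_t=2+L\le2+s_t\epsilon$ and $e_t=0$. Summing and applying (9) and (4) completes the proof. ∎

### D. Proof of Lemma 4

We use the strong functional representation lemma [14] in the following form. For a pair $(X,Z)$ on finite alphabets, there is a random function $F$, independent of $X$, such that $(X,F(X))$ has the law of $(X,Z)$ and
$$
H(F(X)\mid F)\le I(X;Z)+\log(I(X;Z)+1)+4.
$$

To each rule associate the array
$$
G(x,y)=b(f(x))+s\,d(x,f(x))-\kappa s\,d(x,y)-(1+\alpha)A\log\frac{\nu(y|f(x))}{\mu(y)}.
$$
Let $\mathcal G$ be the convex hull of these arrays. Their entries are uniformly bounded below because $\nu\le1$ and $\mu>0$.

Let $(X,Y)$ have a strictly positive law $P$. Take $Z$ from Lemma 3, and take $F$ as above, independent of $(X,Y)$. For each of the finitely many values $f$ of $F$, use a Huffman code for $f(X)$ and let $\nu(\cdot|z)$ be the law of $Y$ given $f(X)=z$.

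Since $\log z\le z-\frac12$ for $z>0$, we have $\log(I+1)\le\alpha I+\log(1/\alpha)$ for all $I\ge0$. The expected length is therefore at most $(1+\alpha)I(X;Z)+\log(1/\alpha)+5$. Moreover,
$$
\mathbb E\log\frac{\nu(Y|F(X))}{\mu(Y)}=I(Y;F(X)\mid F)+D_{\rm KL}(P_Y\|\mu)\ge I(Y;Z),
$$
because $F$ is independent of $Y$. By Lemma 3, the resulting $G\in\mathcal G$ satisfies $\langle P,G\rangle\le c_0-1$.

Suppose that no $G\in\mathcal G$ has all entries below $c_0$. A separating hyperplane then yields a distribution $P$ with $\langle P,G\rangle\ge c_0$ for all $G\in\mathcal G$. Mix $P$ with a sufficiently small multiple of the uniform distribution. Since the entries are bounded below, we obtain a strictly positive $P'$ with $\langle P',G\rangle>c_0-1$ for all $G\in\mathcal G$. This contradicts the previous paragraph. ∎

### E. Proofs of Theorem 2(a) and Theorem 4

If $\kappa D\ge1$, a constant output suffices. Otherwise, fix $0<D'<D$ and $0<\epsilon<\kappa(D-D')$.

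The source coding theorem for stationary ergodic sources [18] gives arbitrarily large $m$ and a codebook of at most $2^{m(R(D')+\epsilon)}$ words with the following property. With probability at least $1-\epsilon$, some codeword is within total distortion $mD'$ of $X^m$. (This form follows from the expected-distortion form by the framing argument of Appendix A and the continuity of $R$ on $(0,\infty)$.)

Construct $Y^T$ block by block, using such a codeword when one exists and the source block itself otherwise. Its burstiness at level $D'$ is at most $2m$. Let $Q$ be the product, over blocks, of the equal mixture of the uniform laws on the codebook and on $\mathcal X^m$. This defines a strictly positive predictor, and for $T$ a multiple of $m$,
$$
\mathbb E\,r(Y^T)\le R(D')+\epsilon+\epsilon\log N+1/m.
$$

Apply Theorem 1 or Theorem 3 at level $D'$, and average over the source. Choose $\eta$ so that $\eta(2+2\kappa m)\le\epsilon$. Then choose $T$ so that $\kappa D'+\epsilon+C/T<\kappa D$. Proposition 1 converts the resulting rate bound into a bound on $R_{\rm zd}(\kappa D)$. Finally, let $m\to\infty$, $\epsilon\to0$ and $D'\uparrow D$.

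With Theorem 1, this proves Theorem 2(a). With Theorem 3, it gives
$$
R_{\rm zd}(\kappa D)\le(1+\alpha)\big(A\,R(D)+A^{-k}\log N\big)+\log(1/\alpha)+8.
$$
Take $\alpha=1/(2\Phi+2)$ and $A=(\log N/R(D))^{1/(k+1)}$, letting $A\to\infty$ if $R(D)=0$. This proves Theorem 4. ∎

### F. Proof of Theorem 2(b)

Let $S_t$ be i.i.d. Bernoulli($\zeta$) variables. The source draws a fresh uniform symbol when $S_t=1$ and repeats its previous symbol otherwise. A *run* is an interval from one fresh draw up to, but excluding, the next. Set
$$
\tau=\ln\frac{\kappa}{\kappa-1},\qquad m=\lceil\tau/\zeta\rceil,\qquad D=1-(1-\zeta)^m(1+m\zeta).
$$

*Offline rate.* Reproduce exactly the runs longer than $m$, and output a fixed symbol elsewhere. The remaining runs occupy a fraction $D$ of the time. Describing the sequence $S_t$ and the values of the long runs gives
$$
R(D)\le1+\zeta(1-\zeta)^m\log N. \tag{11}
$$

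*Finite-delay rate.* Let $\mathcal T$ be the set of $t\le T$ with $S_{t+1}=\dots=S_{t+\Delta}=0$ and $S_{t+\Delta+1}=1$. Distinct elements of $\mathcal T$ lie in distinct runs. Given the whole sequence $S$, the symbols $(X_t)_{t\in\mathcal T}$ are therefore independent and uniform. The prefix-free property and Fano's inequality give
$$
\mathbb E\sum_{t\le T+\Delta}b_t\ge I\big((X_t)_{t\in\mathcal T};\hat X^T\mid S\big)\ge\mathbb E\sum_{t\in\mathcal T}\big(\mathbb 1\{\hat X_t=X_t\}\log N-1\big).
$$
The variable $S_{t+\Delta+1}$ is independent of $(X_t,\hat X_t,S_{t+1},\dots,S_{t+\Delta})$. Hence
$$
\Pr[t\in\mathcal T,\ \hat X_t=X_t]\ge\zeta\big(\Pr[\hat X_t=X_t]-\Delta\zeta\big).
$$
Since also $\Pr[t\in\mathcal T]\le\zeta$, we obtain
$$
R_\Delta(\kappa D)\ge\zeta(1-\kappa D-\Delta\zeta)\log N-1. \tag{12}
$$

As $\zeta\to0$, we have $(1-\zeta)^m\to e^{-\tau}$ and $1-\kappa D\to(\kappa-1)\tau=e^{-\tau}\Lambda(\kappa)$. For small $\zeta$, the coefficient of $\log N$ in (12) thus exceeds $c$ times the coefficient in (11). Taking $N$ large completes the proof. ∎

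### G. Proof of Theorem 5

Write $\Phi=\Phi_k(R)$ and $a=(\log N/R)^{1/(k+1)}$, so that $\Phi=aR=a^{-k}\log N$. Note that $\Phi\ge160/\xi$. We construct a metric and a source with two properties.

- **(i)** Some process $Y$ of entropy rate at most $R$ satisfies $\rho(X_t,Y_t)\le1$ for all $t$.
- **(ii)** Every delay-$\Delta$ code with $\liminf_T\frac1T\sum_{t\le T}\Pr[\rho(X_t,\hat X_t)\le2k]\ge\xi$ has $\liminf_T\mathbb ER_T\ge\xi\Phi/480$.

Both parts of the theorem follow, since in each of them $d=1$ whenever $\rho>2k$.

If $a<2$, put all distinct letters at distance $2k+1$, and let the source be i.i.d. uniform on $2^{\lfloor R\rfloor}$ letters. Then (i) holds with $Y=X$. Fano's inequality bounds the rate in (ii) from below by $\xi\lfloor R\rfloor-1\ge\xi R/2\ge\xi\Phi/4$. From now on, assume $a\ge2$.

**Step 1: Parameters.** Let $q$ be the power of two in $(a/2,a]$, and set
$$
v=1+q+\dots+q^k,\qquad \ell=\Big\lfloor\frac{\log N}{2v}\Big\rfloor,\qquad n=\ell v,\qquad J=\max\Big\{v,\Big\lceil\frac{2n}{qR}\Big\rceil\Big\}.
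$$
Since $3\le v\le2a^k=2\log N/\Phi$, we have $\ell\ge\Phi/8$, $v+1\le\log N$ and $\frac14\log N\le n\le\frac12\log N$. Also $2n/(qR)\ge a^k/2\ge1$. Consequently,
$$
\frac{2n}{qJ}\le R,\qquad \frac nJ\ge\min\Big\{\ell,\frac{qR}4\Big\}\ge\frac\Phi8,\qquad \log(v+1)\le\frac{\xi\ell}{20}. \tag{13}
$$
The last inequality implies
$$
ve^{-\ell/8}\le(v+1)^{-2/\xi}\le16^{-1/\xi}\le\xi/8. \tag{14}
$$

**Step 2: The metric.** Following Singer [19], identify the $v$ points of $k$-dimensional projective space over $\mathbb F_q$ with the group $\Gamma=\mathbb F_{q^{k+1}}^\times/\mathbb F_q^\times$. Let $\mathcal P\subset\Gamma$ be a hyperplane, so that $|\mathcal P|=(v-1)/q$. Multiplication by a nonzero field element is an $\mathbb F_q$-linear bijection, so every translate $g\mathcal P$ is a hyperplane. Any $k$ translates therefore share a point.

A *full letter* assigns an $\ell$-bit word to every point of $\Gamma$. A *partial letter* consists of an element $g\in\Gamma$ and an $\ell$-bit word for every point of $g\mathcal P$. Join a full letter and a partial letter by an edge if they agree on $g\mathcal P$.

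There are at most $(v+1)2^n\le2^{2n}\le N$ letters, and we add isolated ones to reach $N$. Let $\rho$ be the graph distance truncated at $2k+1$. It has the following property.

> **(P)** If $x$ is full and $\rho(x,z)\le2k$, then $x$ and $z$ carry the same word at some point of $\Gamma$.

Indeed, a path of length at most $2k$ from $x$ contains at most $k$ partial letters. The word at a common point of their hyperplanes is preserved along the path.

**Step 3: The source.** Let $W$ be an array of independent fair bits with cells indexed by $[m]\times[n]^J$, where $[n]=\{1,\dots,n\}$. A *line in direction $j$* is a set of $n$ cells obtained by varying only the $j$th coordinate of $[n]^J$. Each direction has $K=mn^{J-1}$ disjoint lines. Choose $m$ so large that
$$
\frac{\log n!}{K}\le\frac{n}{qJ},\qquad \frac\Delta K\le\frac\xi8. \tag{15}
$$

Let $\sigma_1,\dots,\sigma_J:[n]\to\Gamma\times[\ell]$ be independent uniform bijections, independent of $W$. A *block* consists of $J$ rounds. Round $j$ emits one full letter for each line in direction $j$, in a fixed order. The bit whose $j$th coordinate is $i$ is placed at position $\sigma_j(i)$ of the letter.

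Concatenating independent blocks and applying a uniform random offset gives a stationary ergodic source.

**Step 4: Proof of (i).** Let $\gamma_j(i)$ be the $\Gamma$-component of $\sigma_j(i)$. *Mark* the cells whose coordinates satisfy
$$
\gamma_1(i_1)\,\gamma_2(i_2)\cdots\gamma_J(i_J)\in\mathcal P.
$$
On a line in direction $j$, the marked cells are exactly those with $\gamma_j(i_j)\in g\mathcal P$, where $g=\prod_{j'\ne j}\gamma_{j'}(i_{j'})^{-1}$. In particular, at most $Kn/q$ cells are marked in total.

Let $Y_t$ be the partial letter formed by $g$ and the restriction of $X_t$ to $g\mathcal P$. Then $\rho(X_t,Y_t)=1$. The $JK$ letters $Y_t$ of a block are determined by the bijections and the marked bits. By (15) and (13), the entropy rate of $Y$ is at most
$$
\frac{J\log n!+Kn/q}{JK}\le\frac{2n}{qJ}\le R.
$$

**Step 5: Proof of (ii).** Consider one block. Condition on the offset, the shared randomness and all earlier source letters. The code is then deterministic, while the law of $(W,\sigma_1,\dots,\sigma_J)$ is unchanged.

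Let $\mathbf M_j$ denote the messages sent during round $j$, and let $h=H(\mathbf M_1,\dots,\mathbf M_J)$. By the prefix-free property, $h$ is at most the expected number of bits sent in the block. Call a step *good* if it is among the first $K-\Delta$ steps of its round and $\rho(X_t,\hat X_t)\le2k$. Let $G_j$ count the good steps of round $j$.

Fix $j$, and let $V=(\sigma_1,\dots,\sigma_{j-1},\mathbf M_1,\dots,\mathbf M_{j-1})$. Causality implies that $\sigma_j$ is independent of $(W,V)$. Moreover, $I(W;V)\le h$.

Order the cells in a fixed way. Let $P_\omega$ be the conditional law of the bit $W_\omega$ given $V$ and the preceding bits, and define its *cost* as $c_\omega=-\log P_\omega(W_\omega)\ge0$. The chain rule gives
$$
\mathbb E\sum_\omega c_\omega=H(W|V),\qquad \mathbb E\sum_\omega\big(1-H(P_\omega)\big)=I(W;V)\le h.
$$

*Few lines contain a cheap word.* Call a cell *exposed* if $P_\omega$ gives some value probability above $3/4$. An exposed cell has $1-H(P_\omega)>1/6$, so the expected number of exposed cells is at most $6h$. Hence the expected number of lines in direction $j$ with more than $n/4$ exposed cells is at most $24h/n$.

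Consider any other line. Given $(W,V)$, each of its words occupies a uniformly random $\ell$-subset of its cells. By Hoeffding's inequality for sampling without replacement [20], more than half of these cells are exposed with probability at most $e^{-\ell/8}$. Every unexposed cell has cost at least $\log(4/3)>2/5$.

Call a line *cheap* if one of its words has total cost below $\ell/5$. A union bound over the $v$ words shows that the expected number of cheap lines is at most
$$
24h/n+Kve^{-\ell/8}. \tag{16}
$$

*Decoded words must be paid for.* For each step of round $j$, let $\Theta$ record a point supplied by (P) if the step is good, and a blank otherwise. Let $\mathcal S$ be the set of cells in the recorded words. The tuple $(V,\sigma_j,\mathbf M_j,\Theta)$ determines both $\mathcal S$ and the bits on $\mathcal S$.

Given this tuple, define an auxiliary law for $W$ that proceeds through the cells in order, copies the known bits on $\mathcal S$, and uses $P_\omega$ elsewhere. Here $P_\omega$ is defined arbitrarily on histories of probability zero. Gibbs' inequality gives
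$$
H(W\mid V,\sigma_j,\mathbf M_j,\Theta)\le\mathbb E\sum_{\omega\notin\mathcal S}c_\omega.
$$
Therefore
$$
\mathbb E\sum_\omega c_\omega=H(W|V,\sigma_j)\le H(\mathbf M_j\mid\mathbf M_1,\dots,\mathbf M_{j-1})+K\log(v+1)+\mathbb E\sum_{\omega\notin\mathcal S}c_\omega.
$$
Each good step on a line that is not cheap contributes at least $\ell/5$ to $\sum_{\omega\in\mathcal S}c_\omega$. With (16), this yields
$$
H(\mathbf M_j\mid\mathbf M_1,\dots,\mathbf M_{j-1})+K\log(v+1)\ge\frac\ell5\Big(\mathbb EG_j-\frac{24h}n-Kve^{-\ell/8}\Big).
$$

*Summation.* Sum over $j$ and divide by $JK$. Since $n=\ell v$ and $J\ge v$, the coefficient of $h/(JK)$ is $1+24J/(5v)\le6J/v$. Thus
$$
\frac{6J}v\cdot\frac h{JK}\ge\frac\ell5\Big(\frac{\mathbb E\sum_jG_j}{JK}-ve^{-\ell/8}\Big)-\log(v+1).
$$
Replace $h$ by the expected number of bits in the block. The inequality is linear, so we may average it over the conditioning and over blocks. The limit inferior of the expected fraction of good steps is at least $\xi-\Delta/K$. By (13), (14) and (15),
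$$
\frac{6J}v\,\liminf_T\mathbb ER_T\ge\frac\ell5\cdot\frac{3\xi}4-\frac{\xi\ell}{20}=\frac{\xi\ell}{10}.
$$
Hence $\liminf_T\mathbb ER_T\ge\xi n/(60J)\ge\xi\Phi/480$, which proves (ii). ∎
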